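# A Short Proof of the Convergence Rate of the Universal Piecewise Constant Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Binev, Cohen, Dahmen, DeVore and Temlyakov (2005), on regression by piecewise constants over partitions selected by thresholding. Suppose that the responses are bounded, that the threshold constant is large enough, and that the regression function lies in the approximation class $\mathcal A^\gamma\cap\mathcal B^s$, where $\gamma>0$ is a parameter of the algorithm and $s>0$ is unknown. The theorem states that the error from $m$ samples is $O((\log m/m)^{s/(2s+1)})$, both with high probability and in root mean square. Our proof represents each cell by a point of the plane whose coordinates are square roots of two means. The thresholded coefficients are Lipschitz functions of these points, whatever the masses of the cells. One exponential inequality then controls both the choice of the partition and the least-squares fit. It also shows that the estimator is consistent, with unchanged threshold, whenever approximation on uniform partitions converges.

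**Keywords:** distribution-free regression, adaptive partitions, thresholding, square-root transformation

## 1. Introduction

Let $\rho$ be an unknown probability measure on $Z:=X\times[-M,M]$, where $X\subset\mathbb R^d$ is a bounded domain, and let $\rho_X$ be its marginal on $X$. From a sample $\mathbf z$ of $m$ independent observations $z_i=(x_i,y_i)$ with law $\rho$, one wants to estimate the regression function $f_\rho(x):=E(y\mid x)$. The error is measured in the norm $\|\cdot\|$ of $L_2(X,\rho_X)$. Nothing is assumed about the Borel measure $\rho_X$.

Binev et al. (2005) attach to each cell $I$ of a tree of partitions a coefficient $\varepsilon_I$, which measures the gain from refining $I$. Their algorithm thresholds the empirical coefficients, completes the surviving cells to a tree, and fits a constant on each leaf. Their main result (Theorem 3 there, Theorem 2 below) is that this estimator adapts to the unknown smoothness of $f_\rho$.

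The difficulty is that the formula for $\varepsilon_I$ divides by cell masses, which may be arbitrarily small. The original proof first establishes a deviation bound on fixed partitions, treating light and heavy cells separately. It then splits the error into four terms, using unions and intersections of empirical and ideal trees. Finally it compares the empirical and true coefficients by reducing to binary splits, perturbing the ratios involved, and applying Bernstein's inequality in a series of cases.

The method has been carried over to piecewise polynomials (Binev et al., 2007), to data on manifolds (Liao and Maggioni, 2016; Liao et al., 2021), and to vector quantization (Cecini et al., 2019), where the same four terms appear. Dziedziul and Wolnik (2018) revisit the non-adaptive estimates.

The results closest to our key estimate come from the study of CART. Mazumder and Wang (2023, Appendix A) bound the deviations of mass-weighted cell means and of square roots of cell masses. Xu et al. (2026, Section 2) show that the square root of the empirical impurity decrease, which is the coefficient used here, concentrates at a scale independent of the cell. They bound cell means separately, on cells of sufficient mass. Their results are uniform over binary axis-parallel splits and rely on further uniform concentration results. The additive form of our comparison between coefficients is therefore known for such splits.

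Our contribution is a direct route to that comparison, for any number of children, and from there to the whole theorem. It has three steps:

(i) The coefficient $\varepsilon_I$ is a minimum, over constants $c$, of Euclidean norms. In square-root coordinates these norms are Lipschitz, uniformly in $c$. The same Lipschitz bound controls the error of the fitted values.

(ii) Square roots of sample means obey an exponential inequality which does not depend on the means.

(iii) On one event of high probability, the error is read off from Pythagoras' identity.

There is no distinction between light and heavy cells, no reduction to binary splits, and no separate analysis of the fit. The only tail inequality we quote is Markov's, and the approximation estimate that the original proof takes from the literature is replaced by a one-line computation.

Several ingredients are classical. The coordinates in (i) are the variance-stabilizing square-root and angular transformations (see Anscombe, 1948). The inequality in (ii) is essentially known. For one binomial variable it goes back to Okamoto (1958), and for multinomial variables it follows from Agrawal (2020). We prove it directly, by averaging a Chernoff bound in the spirit of the method of mixtures (Robbins, 1970). Working on an event where all the noise lies below the threshold is familiar from wavelet shrinkage (Donoho et al., 1995). The summation of small coefficients is the usual weak-$\ell_p$ argument of tree approximation (Cohen et al., 2001).

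Section 2 describes the estimator and states the results. Section 3 proves the estimate for a single refinement, and Section 4 deduces the main theorem. Section 5 records a consequence for consistency.

## 2. The Setting and the Main Results

The setting and the algorithm are those of Binev et al. (2005). We write $|\cdot|$ for the Euclidean norm and $\chi_I$ for the indicator function of $I$.

### 2.1 Partitions and Approximation Classes

Fix an integer $a\ge2$. The master tree $\mathcal T$ has root $X$, and each node $I$ is partitioned into a set $\mathcal C(I)$ of $a$ measurable children. A *proper tree* is a set of nodes containing the root and the parent of each of its other members. A finite proper tree $\mathcal T'$ defines a partition $\Lambda(\mathcal T')$, made of the nodes outside $\mathcal T'$ whose parent is in $\mathcal T'$. We denote by $\mathcal T_j$ the set of nodes of level less than $j$, so that $\#\mathcal T_j\le a^j$, and by $\Lambda_j$ the partition into nodes of level $j$.

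For a node $I$ put

$$\rho_I:=\rho_X(I),\qquad c_I:=\frac1{\rho_I}\int_Z y\,\chi_I(x)\,d\rho,\qquad \varepsilon_I:=\Big(\sum_{J\in\mathcal C(I)}\rho_Jc_J^2-\rho_Ic_I^2\Big)^{1/2},$$

with $c_I:=0$ if $\rho_I=0$. Expanding the square gives $\sum_{J\in\mathcal C(I)}\rho_J(c_J-c)^2=\varepsilon_I^2+\rho_I(c_I-c)^2$ for every $c$. Since $|c_I|\le M$, it follows that

$$\varepsilon_I=\min_{|c|\le M}\Big(\sum_{J\in\mathcal C(I)}\rho_J(c_J-c)^2\Big)^{1/2}.\tag{1}$$

The orthogonal projection of $f_\rho$ onto the piecewise constants on a partition $\Lambda$ is $P_\Lambda f_\rho=\sum_{J\in\Lambda}c_J\chi_J$. Refining a cell $I$ adds $\varepsilon_I^2$ to its squared norm, so

$$\|P_{\Lambda(\mathcal T')}f_\rho\|^2=c_X^2+\sum_{I\in\mathcal T'}\varepsilon_I^2.\tag{2}$$

For $\eta>0$, let $N(\eta)$ be the number of nodes in the tree formed by all $I$ with $\varepsilon_I\ge\eta$ and their ancestors. It is zero if there is no such $I$. For $\gamma,s>0$, the conditions $f_\rho\in\mathcal A^\gamma$ and $f_\rho\in\mathcal B^s$ mean, respectively, that

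$$|f_\rho|_{\mathcal A^\gamma}:=\sup_{j\ge0}a^{\gamma j}\|f_\rho-P_{\Lambda_j}f_\rho\|\qquad\text{and}\qquad |f_\rho|_{\mathcal B^s}^p:=\sup_{\eta>0}\eta^pN(\eta)$$

are finite. Here $p:=2/(2s+1)\in(0,2)$.

### 2.2 Least-Squares Fitting on One Refinement

A hat indicates that $\rho$ has been replaced by the empirical measure $\hat\rho$ of the sample. Thus $\hat\rho_I$ is the fraction of the $x_i$ that lie in $I$, and $\hat c_I$ is the average of the corresponding $y_i$, or $0$ if there are none. Since $\hat\rho$ is itself a probability measure on $Z$, formula (1) also holds with hats.

The following quantity measures both errors made at a node, that of the coefficient and that of the values fitted on the children:

$$\delta_I:=\max\Big\{|\hat\varepsilon_I-\varepsilon_I|,\ \Big(\sum_{J\in\mathcal C(I)}\rho_J(\hat c_J-c_J)^2\Big)^{1/2}\Big\}.$$

**Theorem 1** *For every probability measure $\rho$ on $X\times[-M,M]$, every node $I$ and every $m\ge1$,*

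$$E\exp\Big(\frac{m\,\delta_I^2}{16M^2}\Big)\le 9^a.$$

### 2.3 The Universal Algorithm

Fix $\gamma,\kappa>0$ and let $m\ge2$. Set

$$\tau_m:=\kappa\sqrt{\frac{\log m}{m}},$$

and let $j_0$ be the largest integer with $a^{j_0}\le\tau_m^{-1/\gamma}$. Let $\hat{\mathcal T}$ be the smallest proper tree containing every $I\in\mathcal T_{j_0}$ with $\hat\varepsilon_I\ge\tau_m$. The estimator is the least-squares fit

$$f_{\mathbf z}:=\sum_{J\in\Lambda(\hat{\mathcal T})}\hat c_J\chi_J .$$

Its construction does not involve $s$. The next statement is Theorem 3 of Binev et al. (2005), with an explicit value of $\kappa_0(\beta,\gamma,M)$.

**Theorem 2** *Let $\beta,\gamma>0$ and*

$$\kappa\ge\kappa_0:=8M\sqrt{\max\{\beta,1\}+\frac1{2\gamma}}.$$

*If $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$ for some $s>0$, then for all $m\ge2$*

$$\operatorname{Prob}\Big\{\|f_\rho-f_{\mathbf z}\|\ge\tilde c\Big(\frac{\log m}{m}\Big)^{\frac{s}{2s+1}}\Big\}\le Cm^{-\beta}\tag{3}$$

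*and*

$$E\big(\|f_\rho-f_{\mathbf z}\|^2\big)\le C\Big(\frac{\log m}{m}\Big)^{\frac{2s}{2s+1}}.\tag{4}$$

*The constants $\tilde c$ and $C$ depend only on $a,M,\gamma,\kappa,s,|f_\rho|_{\mathcal A^\gamma}$ and $|f_\rho|_{\mathcal B^s}$.*

## 3. Proof of the Result on One Refinement

For a cell $J$, define two nonnegative functions on $Z$ and a point of the plane by

$$g_J^\pm(x,y):=\chi_J(x)\,\frac{M\pm y}{2M},\qquad w_J:=\bigg(\Big(\int g_J^+\,d\rho\Big)^{1/2},\ \Big(\int g_J^-\,d\rho\Big)^{1/2}\bigg).$$

The squared coordinates of $w_J$ have sum $\rho_J$ and difference $\rho_Jc_J/M$. In polar coordinates this says that $r=\sqrt{\rho_J}$ and, if $r>0$, that $M\cos2\theta=c_J$. Hence, also when $\rho_J=0$,

$$\sqrt{\rho_J}\,(c_J-c)=\varphi_c(w_J),\qquad\text{where}\quad \varphi_c(r\cos\theta,r\sin\theta):=r\,(M\cos2\theta-c).$$

The same identity holds with hats. The function $\varphi_c$ is continuous on $\mathbb R^2$. For $|c|\le M$ it satisfies, away from the origin,

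$$|\nabla\varphi_c|^2=(M\cos2\theta-c)^2+4M^2\sin^22\theta\le8M^2 .$$

It is therefore Lipschitz with constant $\sqrt8M$, and so

$$\Big|\sqrt{\hat\rho_J}\,(\hat c_J-c)-\sqrt{\rho_J}\,(c_J-c)\Big|\le\sqrt8M\,|\hat w_J-w_J|\qquad\text{for all }|c|\le M.\tag{5}$$

This deterministic inequality bounds both entries of $\delta_I$. Put $D^2:=\sum_{J\in\mathcal C(I)}|\hat w_J-w_J|^2$. By (5) and the triangle inequality in $\mathbb R^a$, the function of $c$ minimized in (1) differs from its empirical version by at most $\sqrt8MD$ on all of $[-M,M]$. The same is then true of their minima $\varepsilon_I$ and $\hat\varepsilon_I$. For the second entry, take $c=\hat c_J$ in (5), square, and sum over $J$. Thus

$$\delta_I^2\le8M^2D^2.$$

Theorem 1 now follows from the next lemma, applied to the $K=2a$ functions $g_J^\pm$, $J\in\mathcal C(I)$, whose sum is $\chi_I$.

**Lemma 3** *Let $g_1,\dots,g_K$ be nonnegative measurable functions on $Z$ with $\sum_kg_k\le1$. Put $u_k:=(\int g_k\,d\rho)^{1/2}$ and $\hat u_k:=(\frac1m\sum_ig_k(z_i))^{1/2}$. Then*

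$$E\,e^{m|\hat u-u|^2/2}\le3^K.$$

**Proof** If $u_k=0$ then $\hat u_k=0$ almost surely, so we may assume that all $u_k$ are positive. Let $S_k$ be the random closed interval with endpoints $u_k$ and $\hat u_k$.

Fix $v\in(0,\infty)^K$ and put $\lambda_k:=\log(v_k/u_k)$. Convexity of the exponential, with weights $g_1,\dots,g_K$ and $1-\sum_kg_k$, gives $e^{\sum_k\lambda_kg_k}\le1+\sum_kg_k(e^{\lambda_k}-1)$. By independence and the inequality $1+t\le e^t$,

$$E\exp\Big(m\sum_k\lambda_k\hat u_k^2\Big)\le\exp\Big(m\sum_ku_k(v_k-u_k)\Big).$$

If $v_k\in S_k$, then $\lambda_k(\hat u_k^2-v_k^2)\ge0$. Since $\log t\ge1-1/t$, this gives $\lambda_k\hat u_k^2\ge\lambda_kv_k^2\ge v_k(v_k-u_k)$. Markov's inequality therefore yields

$$\operatorname{Prob}\{v_k\in S_k\text{ for all }k\}\le e^{-m|v-u|^2}.\tag{6}$$

We now integrate (6) over $v$. Let $\mu_k$ be the measure carried by $(0,\infty)$ that consists of a unit mass at $u_k$ and the density $m|t-u_k|\,e^{m(t-u_k)^2/2}\,dt$. It is chosen so that $\mu_k(S_k)=e^{m(\hat u_k-u_k)^2/2}$. By Tonelli's theorem and (6),

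$$E\prod_k\mu_k(S_k)\le\prod_k\int e^{-m(t-u_k)^2}\,d\mu_k(t)\le\Big(1+\int_{\mathbb R}m|t|\,e^{-mt^2/2}\,dt\Big)^K=3^K.\qquad\square$$

## 4. Proof of Theorem 2

Write $\tau:=\tau_m$ and $B:=|f_\rho|_{\mathcal B^s}^p$. Note that $\tau^{2-p}=\kappa^{2-p}(\log m/m)^{2s/(2s+1)}$. It suffices to find an event $\Omega$ and constants $C_0,C_1$ such that

$$\operatorname{Prob}(\Omega^c)\le C_0\,m^{-\max\{\beta,1\}}\qquad\text{and}\qquad\|f_\rho-f_{\mathbf z}\|^2\le C_1\tau^{2-p}\ \text{ on }\Omega.\tag{7}$$

Indeed, (3) then holds whenever $\tilde c^2>C_1\kappa^{2-p}$. Since $\|f_\rho-f_{\mathbf z}\|\le2M$ always, the expected squared error is at most $C_1\tau^{2-p}+4M^2C_0/m$, which gives (4).

The maximality of $j_0$ gives $a^{-\gamma j_0}<a^\gamma\tau$. If $j_0\le0$, then $a^\gamma\tau>1$, and (7) holds on the whole sample space with $C_1=4M^2a^{2\gamma}$. We may therefore assume that $j_0\ge1$, so that $\tau<1$ and $\hat{\mathcal T}\subset\mathcal T_{j_0}$.

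Let

$$\Omega:=\{\delta_I\le\tau/2\ \text{ for all }I\in\mathcal T_{j_0}\}.$$

There are at most $\tau^{-1/\gamma}$ nodes in $\mathcal T_{j_0}$. By Theorem 1, Markov's inequality and the choice of $\kappa_0$,

$$\operatorname{Prob}(\Omega^c)\le\tau^{-1/\gamma}\,9^a\,m^{-\kappa^2/(64M^2)}\le9^a(\kappa^2\log2)^{-1/(2\gamma)}\,m^{-\max\{\beta,1\}}.$$

This is the first half of (7).

For the second half, Pythagoras' identity and (2), applied to $\hat{\mathcal T}$ and to $\mathcal T_{j_0}$, give for every sample

$$\|f_\rho-f_{\mathbf z}\|^2=\|f_\rho-P_{\Lambda_{j_0}}f_\rho\|^2+\sum_{I\in\mathcal T_{j_0}\setminus\hat{\mathcal T}}\varepsilon_I^2+\sum_{J\in\Lambda(\hat{\mathcal T})}\rho_J(\hat c_J-c_J)^2=:e_1+e_2+e_3.\tag{8}$$

We bound these terms on $\Omega$. By the definition of $\mathcal A^\gamma$,

$$e_1\le a^{2\gamma}|f_\rho|_{\mathcal A^\gamma}^2\,\tau^2.$$

A node of $\mathcal T_{j_0}\setminus\hat{\mathcal T}$ has $\hat\varepsilon_I<\tau$, hence $\varepsilon_I<3\tau/2$. Writing $\varepsilon_I^2=\int_0^{\varepsilon_I}2\eta\,d\eta$ and using $N(\eta)\le B\eta^{-p}$, we get

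$$e_2\le\int_0^{3\tau/2}2\eta\,N(\eta)\,d\eta\le\frac{2B}{2-p}\Big(\frac{3\tau}2\Big)^{2-p}.$$

A node of $\mathcal T_{j_0}$ with $\hat\varepsilon_I\ge\tau$ has $\varepsilon_I\ge\tau/2$, hence $\#\hat{\mathcal T}\le1+N(\tau/2)$. Every cell of $\Lambda(\hat{\mathcal T})$ is a child of a node of $\hat{\mathcal T}$, so

$$e_3\le\sum_{I\in\hat{\mathcal T}}\delta_I^2\le\frac{\tau^2}4\big(1+N(\tau/2)\big)\le\frac{\tau^2}4+B\Big(\frac\tau2\Big)^{2-p}.$$

Since $\tau^2\le\tau^{2-p}$, the sum of these three bounds proves (7), and with it Theorem 2. $\square$

**Remark 1** Our $\kappa_0$ does not depend on $a$, whereas the value produced by the original proof grows like $\sqrt a$. In exchange, $C_0$ contains the factor $9^a$. Since $9^a\le m^{4a}$, that factor disappears if $4a$ is added under the square root defining $\kappa_0$.

**Remark 2** The conventions at the two ends of the tree do not matter. If the nodes of level $j_0$ are also tested, replace $\mathcal T_{j_0}$ and $\Lambda_{j_0}$ by $\mathcal T_{j_0+1}$ and $\Lambda_{j_0+1}$; this multiplies $C_0$ by $a$. If the root is left unsplit when no node passes the threshold, add the condition $|\hat c_X-c_X|\le\tau/2$ to $\Omega$. By (5) and Lemma 3 with $K=2$, it fails with probability at most $9m^{-\kappa^2/(64M^2)}$.

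## 5. Consistency of the Estimator

Without smoothness assumptions, Binev et al. (2005, Section 5) obtain consistency either by raising the threshold to $\log m/\sqrt m$ or by requiring $\gamma>1/2$. Theorem 1 makes both changes unnecessary.

**Corollary 4** *Let $\beta,\gamma>0$ and $\kappa\ge\kappa_0$. If $\|f_\rho-P_{\Lambda_j}f_\rho\|\to0$ as $j\to\infty$, then $E(\|f_\rho-f_{\mathbf z}\|^2)\to0$ as $m\to\infty$.*

For dyadic partitions of a cube the hypothesis holds for every $\rho$, because continuous functions are dense in $L_2(X,\rho_X)$.

**Proof** The bound on $\operatorname{Prob}(\Omega^c)$ and the identity (8) used no smoothness. Thus $\Omega^c$ contributes $O(1/m)$ to the expectation, and $e_1\to0$ because $j_0\to\infty$. By (2) we have $\sum_{I\in\mathcal T}\varepsilon_I^2\le M^2$. Dominated convergence then gives

$$\omega_m:=\sum_{I\in\mathcal T}\min\{\varepsilon_I,3\tau/2\}^2\longrightarrow0,$$

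and $e_2\le\omega_m$ on $\Omega$.

Let $\mathcal T^*$ be the smallest proper tree containing the nodes of $\mathcal T_{j_0}$ with $\varepsilon_I\ge\tau/2$. This tree is deterministic, and it contains $\hat{\mathcal T}$ on $\Omega$. Since $j_0=O(\log m)$,

$$\#\mathcal T^*\le1+4j_0\,\omega_m\tau^{-2}=o(m).$$

Theorem 1 and Jensen's inequality give $E(\delta_I^2)\le16M^2a\log(9)/m$. Therefore $E(e_3\chi_\Omega)\le\sum_{I\in\mathcal T^*}E(\delta_I^2)\to0$. $\square$
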